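\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem*{introthm}{Theorem 1}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\Risk}{\mathrm{R}}
\newcommand{\Rob}{\mathrm{Rob}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Boost}{\mathsf{Boost}}
\newcommand{\RoBoost}{\textup{$\beta$-RoBoost}}
\newcommand{\orelse}{\mathbin{\triangleright}}

\title{Boosting Barely Robust Learners:\\ A Proof by One Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

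\begin{abstract}
We give a short proof of the boosting theorem of Blum, Montasser, Shakhnarovich and Zhang, which turns an accurate learner that is robust on a $\beta$ fraction of the data into a learner with small robust risk. The original proof analyzes a whole cascade of classifiers region by region. We examine only its \emph{first} classifier, and check in one line that adding it preserves a linear inequality. This single induction accounts for accuracy, robustness, confidence and early stopping. It relies on no earlier lemma and gives the original oracle and sample bounds, constants included.
\end{abstract}

\noindent\textbf{Keywords:} Adversarial Robustness, Boosting, Decision Lists

\section{Introduction}

We study learning against an adversary who may replace a test point $x\in\X$ by any point of a set $\calU(x)\subseteq\X$. For a target concept $c:\X\to\Y$ and a distribution $D$ on $\X$, a predictor $f$ is judged by its \emph{robust risk}
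\begin{equation}\label{eq:risk}
\Risk_\calU(f;D_c)\triangleq D(\Err(f)),\qquad
\Err(f)\triangleq\{x:\ f(z)\neq c(x)\text{ for some }z\in\calU(x)\}.
\end{equation}

\citet{BMSZ22} discovered that small robust risk can be obtained from a learner whose predictors are accurate but only rarely robust. Their algorithm, \RoBoost, trains one predictor after another, each on the points where none of its predecessors is robust, and arranges them in a cascade. The difficulty in the analysis is that the adversary influences \emph{which} member of the cascade answers, so that different perturbations of one point may be handled by different members. This raises a question:
\begin{center}
\emph{Can the cascade be analyzed without tracking which of its members answers?}
\end{center}
We show that it can. After its first round, \RoBoost\ is the same algorithm run on a smaller region, and with the right inductive statement the later members never need to be examined.

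\subsection{Main Contributions}

The learners to be boosted are the following. Here $\Rob(h)$ is the set of points $x$ such that $h$ gives the label $h(x)$ to every point that shares a perturbation with $x$. Section~\ref{sec:prelim} has the remaining notation.

\begin{defn}[Barely Robust Learner; \citealp{BMSZ22}]\label{def:barely}
A learner $\A$ is \emph{$(\beta,\epsilon,\delta)$-barely robust} for $c$ with respect to $\calU^{-1}(\calU)$ if there is a sample size $m_\A=m_\A(\beta,\epsilon,\delta)$ with the following property. For every robustly realizable $D$, given $m_\A$ independent examples from $D_c$, with probability at least $1-\delta$ it returns $h:\X\to\Y$ such that
\[
D(\Rob(h))\ge\beta\qquad\text{and}\qquad D(\{h\ne c\})\le\epsilon.
\]
\end{defn}

Our contribution is a new proof of the main theorem of \citet{BMSZ22}.

\begin{introthm}
For every $\calU$ and $c$, \RoBoost\ $(\epsilon,\delta)$-robustly learns $c$ with at most $T=\lceil\ln(2/\epsilon)/\beta\rceil$ calls to a $(\beta,\frac{\beta\epsilon}{2},\frac{\delta}{2T})$-barely robust learner $\A$ and at most $\frac{4T}{\epsilon}\max\{m_\A,\lceil4\ln\frac{2T}{\delta}\rceil\}$ examples.
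\end{introthm}

The proof rests on one invariant: \emph{given enough rounds on a region of mass $p$, the algorithm leaves a part of mass at most $\frac\epsilon2(1+p)$ open to attack.} This is trivial for $p\le\epsilon/2$, each round preserves it, and for $p=1$ it is the theorem.

\paragraph{Comparison with the Original Proof.} After a lemma on selective classifiers, the original proof has four stages. It bounds each round's error by treating robust and non-robust points separately. It proves by induction that the non-robust mass decays. It then covers the error event by $T+1$ regions, defined through auxiliary sets that record where the adversary can steer the cascade, and sums a geometric series. Finally it bounds the sampling cost with a cited tail inequality for sums of geometric variables. Runs that stop early are set aside at the start.

Here one set inclusion (Lemma~\ref{lem:step}) replaces the per-round error analysis and the decomposition. The invariant makes the series and the separate decay argument unnecessary, and its trivial case takes care of early stopping. The only probability estimate is one use of Markov's inequality.

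\subsection{Related Work}

The closest work is \citet{BMSZ22}, whose algorithm and strategy are also presented in the thesis of \citet[Section~5.3]{M23}. We know of no other proof of the theorem. The statement, the algorithm, the selective classifier and its two basic properties, which we reprove within Lemma~\ref{lem:step}, are all theirs. What we add is the one-step inclusion for the robust error and the invariant that goes with it.

Recursion on filtered distributions goes back to the first boosting algorithm \citep{S90}, as does the idea that a filter which seldom accepts signals that little is left to learn. A cascade is a decision list in the sense of \citet{R87}. Learners that may abstain but never err were studied by \citet{RS88}, and \citet{KLMZ17} boost such learners by repeating them on the points still unlabeled. In that setting there are no wrong answers to pay for. Our sampling estimate is the exponential-moment method of \citet{C52}, written out in base $2$.

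\citet{WSMK18} trained cascades of certifiably robust networks. \citet{Mangal23} showed that a certificate for one member does not certify the cascade, since the adversary may trigger an earlier member that labels the unperturbed point differently. The term $\{h\ne c\}$ in Lemma~\ref{lem:step} pays for this attack. Recent work improves the sample complexity of robustly learning VC classes \citep{M26,HS26}. Those results start from a class of finite VC dimension, whereas Theorem~\ref{thm:main} starts from a black-box learner.

\section{Preliminaries}\label{sec:prelim}

The instance space $\X$, the label space $\Y$ and the map $\calU:\X\to2^\X$ are arbitrary. As in the original paper, all sets and events that occur are assumed measurable. Put
\[
\calU^{-1}(z)=\{x:z\in\calU(x)\},\qquad
\calU^{-1}(\calU)(x)=\bigcup_{z\in\calU(x)}\calU^{-1}(z),
\]
and for $h:\X\to\Y$ put
\[
\Rob(h)=\{x:\ h(\tilde x)=h(x)\text{ for all }\tilde x\in\calU^{-1}(\calU)(x)\},\qquad
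\{h\ne c\}=\{x:h(x)\ne c(x)\}.
\]
We write $D_c$ for the law of $(x,c(x))$ with $x\sim D$, and call $D$ \emph{robustly realizable} if $D(\Err(c))=0$. Conditioning on a set of positive mass preserves this property. A learner that receives more examples than it needs ignores the surplus.

\begin{defn}[Strongly Robust Learner]
An algorithm \emph{$(\epsilon,\delta)$-robustly learns} $c$ with respect to $\calU$ if, for every robustly realizable $D$, from independent examples of $D_c$ it returns $f$ such that $\Risk_\calU(f;D_c)\le\epsilon$ with probability at least $1-\delta$.
\end{defn}

A predictor may abstain by outputting $\bot\notin\Y$, and $\bot$ also denotes the predictor that always abstains. Abstention counts as an error in \eqref{eq:risk}, so replacing it by arbitrary labels cannot increase the risk.

\section{From Barely Robust to Strongly Robust by Induction}\label{sec:main}

We first write \RoBoost\ in recursive form. For $h:\X\to\Y$ and $f:\X\to\Y\cup\{\bot\}$, define the \emph{selective classifier} $G_h$, and the predictor $h\orelse f$ that consults it before $f$:
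\[
G_h(z)\triangleq\begin{cases}y&\text{if }h(\calU^{-1}(z))=\{y\},\\ \bot&\text{otherwise,}\end{cases}
\qquad
(h\orelse f)(z)\triangleq\begin{cases}G_h(z)&\text{if }G_h(z)\ne\bot,\\ f(z)&\text{otherwise.}\end{cases}
\]
Let $N(h)\triangleq\{x: G_h(z)=\bot\text{ for some }z\in\calU(x)\}$ be the set where the adversary can make $G_h$ abstain.

\begin{algorithm}[H]
\caption{\RoBoost\ \citep{BMSZ22}, written recursively.}\label{alg:boost}
\DontPrintSemicolon
\SetKwProg{Fn}{}{:}{}
\KwIn{Examples from $D_c$, and a learner $\A$ with sample size $m_\A=m_\A(\beta,\frac{\beta\epsilon}2,\frac\delta{2T})$.}
Let $T=\lceil\ln(2/\epsilon)/\beta\rceil$, \ $m=\max\{m_\A,\lceil4\ln(2T/\delta)\rceil\}$ \ and \ $n=\lfloor4m/\epsilon\rfloor$.\;
\KwOut{$\Boost(\X,T)$.}
\BlankLine
\Fn{$\Boost(Q,k)$}{
If $k=0$, return $\bot$.\;
Draw $n$ fresh examples. If fewer than $m$ of them lie in $Q$, return $\bot$.\;
Run $\A$ on the first $m$ that lie in $Q$, and call its output $h$.\;
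Return $h\orelse\Boost(Q\cap N(h),\,k-1)$.\;
}
\end{algorithm}

\medskip
Unrolling the recursion gives the original algorithm. Round $t$ keeps the examples in $N(h_1)\cap\dots\cap N(h_{t-1})$, and the output follows the first of $G_{h_1},G_{h_2},\dots$ that does not abstain. A round may equally stop drawing once it has $m$ examples.

We have made two conventions explicit. First, $T$ and $m$ are rounded up to integers. Second, the allowance of $4/\epsilon$ draws per kept example is pooled over the round. This follows the original analysis, which bounds a round's total number of draws. The original pseudocode can also be read as capping each example's draws separately, but under that reading the theorem is false (Appendix~\ref{app:cap}).

\begin{thm}[\citealp{BMSZ22}]\label{thm:main}
Let $\beta\in(0,1]$ and $\epsilon,\delta\in(0,1)$, let $\calU$ and $c$ be arbitrary, and let $T=\lceil\ln(2/\epsilon)/\beta\rceil$. If $\A$ is $(\beta,\frac{\beta\epsilon}2,\frac\delta{2T})$-barely robust for $c$ with respect to $\calU^{-1}(\calU)$, then \RoBoost\ $(\epsilon,\delta)$-robustly learns $c$ with respect to $\calU$. On every run it calls $\A$ at most $T$ times, and the number of examples it draws is at most
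\[
\frac{4T}{\epsilon}\max\Big\{m_\A\big(\beta,\tfrac{\beta\epsilon}2,\tfrac\delta{2T}\big),\ \big\lceil4\ln\tfrac{2T}\delta\big\rceil\Big\}.
\]
\end{thm}

\paragraph{High-level Strategy.} Give a region of mass $p$ an error budget of $\frac\epsilon2+\frac\epsilon2p$. A round removes mass at least $\beta p$ from the region. This frees $\frac\epsilon2\beta p$ of the budget, which is exactly the error that $\A$ is allowed in that round. The fixed part $\frac\epsilon2$ pays for the whole region once it is too small to sample from.

The following lemma contains everything we need to know about the adversary.

\begin{lem}\label{lem:step}
For all $h$ and $f$, the set $N(h)$ is disjoint from $\Rob(h)$, and
\[
\Err(h\orelse f)\ \subseteq\ \{h\ne c\}\ \cup\ \big(N(h)\cap\Err(f)\big).
\]
\end{lem}

\begin{proof}
Let $z\in\calU(x)$, so that $x\in\calU^{-1}(z)\subseteq\calU^{-1}(\calU)(x)$. If $x\in\Rob(h)$, then $h$ is constant on $\calU^{-1}(z)$ and $G_h(z)\ne\bot$, which proves the first assertion. For the second, suppose $(h\orelse f)(z)\ne c(x)$. If $G_h(z)\ne\bot$, this wrong answer is $G_h(z)=h(x)$. Otherwise $x\in N(h)$, and the wrong answer is $f(z)$.
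\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There are at most $T$ rounds, each with at most one call to $\A$ and at most $4m/\epsilon$ draws. This gives both complexity bounds. Fix a robustly realizable $D$. We prove the following by induction on $k\ge0$.
\begin{quote}
\emph{If $Q\subseteq\X$ has mass $p=D(Q)\le\frac\epsilon2e^{\beta k}$, then with probability at least $1-k\delta/T$ the predictor $f=\Boost(Q,k)$ satisfies}
\begin{equation}\label{eq:inv}
D(Q\cap\Err(f))\le\frac\epsilon2(1+p).
\end{equation}
\end{quote}
The case $Q=\X$, $k=T$ is the theorem. If $p\le\epsilon/2$, then \eqref{eq:inv} holds for every $f$, and this covers $k=0$. So let $p>\epsilon/2$ and $k\ge1$.

\medskip\noindent\textbf{The First Round.} Let $K$ be the number of the $n$ draws that lie in $Q$. Since $1-\frac p2\ge\frac12$ and $\frac p2(n+1)\ge m$, Markov's inequality gives
\[
\Pr[K<m]\le2^{m-1}\,\mathbb{E}\big[2^{-K}\big]=2^{m-1}\big(1-\tfrac p2\big)^n\le2^m\big(1-\tfrac p2\big)^{n+1}\le(2/e)^m\le e^{-m/4}\le\frac\delta{2T}.
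\]
Suppose $K\ge m$. Given which draws lie in $Q$, the points passed to $\A$ are independent with the robustly realizable law $D(\cdot\mid Q)$. Put $Q'=Q\cap N(h)$, which avoids $\Rob(h)$ by Lemma~\ref{lem:step}. By Definition~\ref{def:barely}, except with probability $\delta/(2T)$,
\[
D(Q\cap\{h\ne c\})\le\frac\epsilon2\beta p
\qquad\text{and}\qquad
D(Q')\le(1-\beta)p\le\frac\epsilon2e^{\beta(k-1)}.
\]

\medskip\noindent\textbf{The Remaining Rounds.} Fix such an $h$. Then $f=h\orelse f'$, where $f'=\Boost(Q',k-1)$ uses fresh randomness, so the induction hypothesis applies to $f'$. Together with Lemma~\ref{lem:step} it gives, except with probability $(k-1)\delta/T$,
\begin{align*}
D(Q\cap\Err(f))&\le D(Q\cap\{h\ne c\})+D(Q'\cap\Err(f'))\\
&\le\frac\epsilon2\beta p+\frac\epsilon2\big(1+(1-\beta)p\big)=\frac\epsilon2(1+p).
\end{align*}
The three failure probabilities sum to at most $k\delta/T$.
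\end{proof}

\section{Discussion}

We close with two variations that the same induction covers, and a note on scope.

\paragraph{Other error rates.} If $\A$ has natural error $\eta$ in place of $\beta\epsilon/2$, use the budget $\frac\epsilon2+\frac\eta\beta p$ in \eqref{eq:inv}. The proof is unchanged and gives robust risk at most $\frac\epsilon2+\frac\eta\beta$. This is the trade-off that \citet{BMSZ22} obtain from their geometric series.

\paragraph{Incomplete certifiers.} The inclusion in Lemma~\ref{lem:step} uses only that $G_h(z)\in\{h(x),\bot\}$ whenever $z\in\calU(x)$. One may therefore replace $G_h$ by a cheaper rule that abstains more often, and define $N(h)$ from that rule. The theorem still holds, provided the requirement $D(\Rob(h))\ge\beta$ in Definition~\ref{def:barely} is replaced by $D(N(h))\le1-\beta$.

\paragraph{Scope.} The label space played no role, so the proof includes the multiclass case. The two-layer booster of \citet[Corollary~2]{BMSZ22} uses Theorem~\ref{thm:main} as a black box and can rest on the proof above. Their converse and separation results are independent of the boosting theorem, and we do not reprove them.

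\appendix

\section{Why the Sampling Allowance Is Pooled}\label{app:cap}

This appendix is not used in the proof. It shows that Theorem~\ref{thm:main} would fail if the algorithm stopped as soon as any \emph{single} kept example cost more than $4/\epsilon$ draws.

Take $\beta=\epsilon=\delta=\frac14$, so that $T=9$ and the cap is $16$ draws. Let $\X=\{a,b,b'\}$ and $\Y=\{\pm1\}$, with $\calU(a)=\{a\}$ and $\calU(b)=\calU(b')=\{b,b'\}$. Let $c$ be constant, so that every distribution is robustly realizable. Let $g$ differ from $c$ only at $b'$. Then $\Rob(g)=\{a\}$ and $N(g)=\{b,b'\}$.

\paragraph{The Learner.} Given $M$ examples, $\A$ returns $g$ if at least $3M/8$ of them are $a$ and none is $b'$. Otherwise it returns $c$. The output $c$ meets both requirements of Definition~\ref{def:barely}, and $g$ meets them unless $D(a)<\frac14$ or $D(b')>\frac{\beta\epsilon}2=\frac1{32}$. In the first case, $g$ is returned with probability at most $16/M$, by Chebyshev's inequality. In the second, it is returned with probability at most $(31/32)^M$. So for all large $M$ the learner is $(\beta,\frac{\beta\epsilon}2,\frac\delta{2T})$-barely robust, with $m=m_\A=M$.

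\paragraph{The Failure.} Let $D$ be uniform on $\{a,b\}$. The first round returns $g$ with probability at least $1-16/M$. The second round then keeps only copies of $b$, and each of its $M$ examples independently costs more than $16$ draws with probability $2^{-16}$. Hence, with probability tending to $1$ as $M\to\infty$, the algorithm stops in the second round and outputs $G_g$. This predictor abstains at $b$, so its robust risk is $\frac12>\epsilon$. Replacing $\bot$ by a fixed default label does not help, because $c$ may be the other label.

\end{document}
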